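# Lipschitz Constants of inf-Projections under Random Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 1-Lipschitz function is minimized over a compact convex set $D$ subject to $m<\dim D$ linear equations with a standard Gaussian matrix. Let $\kappa$ be the supremum, over all such objectives, of the Lipschitz constant of the optimal value as a function of the right-hand side. It is shown that
$$\sup_{t>0}t\,\mathbb P(\kappa>t)=\lim_{t\to\infty}t\,\mathbb P(\kappa>t)=\mu_m\Phi_m(D).$$
Here $\mu_m\le\sqrt m$ is explicit, and $\Phi_m(D)$ is the mean number of facet directions of a random $(m+1)$-dimensional projection of $D$, a non-polyhedral projection counting as $\infty$. The set $D$ need not be polyhedral. The identity is applied to boxes, to simplices and to bodies with a round face.

**Keywords:** inf-projection, Lipschitz continuity, Walkup–Wets theorem, Hoffman constant, random projection, convex body

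## 1. Introduction

Consider the family of problems
$$\begin{aligned}\min\quad&f_0(x)\\ \text{so that}\quad&Ax=u,\\ &x\in D\subset\mathbb R^n,\end{aligned}$$
where $A$ is an $m\times n$ matrix, $u\in\mathbb R^m$ is the parameter, and $D$ is a compact convex set of dimension greater than $m$. All norms are Euclidean. The feasibility mapping and the inf-projection,
$$S(u)=\{x\in D\mid Ax=u\},\qquad p(u)=\inf_{x\in S(u)}f_0(x),$$
have effective domain $AD$. Write $\operatorname{lip}p$ for the least Lipschitz constant of $p$ on all of $AD$, and set
$$\kappa(A)=\sup\{\operatorname{lip}p\mid f_0\text{ is 1-Lipschitz}\}\in[0,\infty].$$

In [19, Section 4], Wets derives the Lipschitz continuity of $p$ for polyhedral $D$ from the theorem of Walkup and Wets [18]. That theorem has a converse: only polyhedra have Lipschitz sections for all linear maps. The motivation in [19] is stochastic programming, where one wants to integrate such Lipschitz constants, but the matrix $A$ is held fixed there. We ask what happens when $A$ is random. How is $\kappa(A)$ distributed, and how much of the polyhedrality of $D$ is still needed?

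We answer this for *Gaussian* matrices, meaning those with independent standard normal entries. For a convex body $Q\subset\mathbb R^{m+1}$, let $\varphi(Q)$ be its number of facets, parallel facets being counted once, and let $\varphi(Q)=\infty$ if $Q$ is not a polytope. With $M$ a Gaussian $(m+1)\times n$ matrix, put
$$\Phi_m(D)=\mathbb E\,\varphi(MD),\qquad \mu_m=\sqrt2\,\frac{\Gamma((m+1)/2)}{\Gamma(m/2)}.$$
We call $MD$ the *shadow* of $D$. The number $\mu_m\le\sqrt m$ is the mean length of a standard Gaussian vector in $\mathbb R^m$. Our main result, Theorem 4.2, is the identity
$$\sup_{t>0}\,t\,\mathbb P(\kappa(A)>t)=\lim_{t\to\infty}t\,\mathbb P(\kappa(A)>t)=\mu_m\Phi_m(D).\tag{1}$$
The left side is the *weak $L^1$ norm* of $\kappa$, so (1) is a quantitative form of the Walkup–Wets theorem. We also show that

- $\kappa$ never has a finite mean;
- the weak norm of $\kappa$ is exactly $\sqrt{\pi/2}$ times the one produced by a single pair of linear objectives $\pm\langle g,\cdot\rangle$, with $g$ Gaussian and independent of $A$;
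- if $m\le\dim D-2$, the weak norm can be finite without $D$ being a polytope;
- if $D$ is semialgebraic, $\kappa$ is almost surely finite only when $D$ is a polytope.

For polyhedral $D$, $\kappa(A)$ is a Hoffman constant [9]. Peña, Vera and Zuluaga [11] compute it as a maximum over tangent cones and relate it to Renegar's distance to ill-posedness [13]. The closest probabilistic results we know concern the condition number of a single conic feasibility problem. Cheung, Cucker and Hauser [6] obtain upper and lower tail bounds of order $1/t$, Bürgisser, Cucker and Lotz [4] find the exact law in the feasible case, and Amelunxen and Bürgisser [2] give tail bounds for general cones. The constant $\kappa$ must instead serve all feasible right-hand sides and all objectives at once. To our knowledge, (1) is new even for polytopes.

Most of the work lies in the non-polyhedral case, where there is no finite list of bases to examine. Section 2 expresses $1/\kappa$ as a distance and collects the tools. Section 3 shows that, when almost all shadows are polytopes, $\kappa$ is almost surely determined by one $m$-dimensional face. Section 4 proves (1), and Section 5 treats examples.

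## 2. The variational setting

The restriction of a Gaussian matrix to a subspace is again Gaussian, so we assume that $D$ has nonempty interior and $1\le m<n$. Let $h$ be the support function of $D$ and $N(x)$ its normal cone at $x$. Thus $x\in\partial h(w)$ if and only if $x\in D$ and $w\in N(x)$. We write $p_c$ for the inf-projection with $f_0=\langle c,\cdot\rangle$, and $\Pi_L$ for the orthogonal projection onto a subspace $L$. Matrices carry the Frobenius norm.

**Proposition 2.1** (linear objectives suffice). *One has $\kappa(A)=\sup_{|c|=1}\operatorname{lip}p_c$, and this is the least Lipschitz constant of $S$ on $AD$ for the Pompeiu–Hausdorff distance.*

**Proof:** The distance between the compact convex sets $S(u)$ and $S(u')$ equals $\max_{|c|=1}|p_c(u)-p_c(u')|$. It also bounds $|p(u)-p(u')|$ for every 1-Lipschitz objective. □

Let $D_{\rm sing}=\{x\in D\mid \dim N(x)>n-m\}$. By the theorem of Anderson and Klee ([3], [17, Section 2.2]), this set has $\sigma$-finite $(m-1)$-dimensional Hausdorff measure. Hence
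$$\text{every linear image of }D_{\rm sing}\text{ has $m$-dimensional Hausdorff measure zero.}\tag{2}$$

**Definition 2.2** (critical normals). Define a closed cone, in general not convex, and a function of $A$ by
$$\Sigma=\operatorname{cl}\bigcup_{x\in D\setminus D_{\rm sing}}N(x),\qquad \delta(A)=\min\{|A^Ty-w|\mid |y|=1,\ w\in\Sigma\}.$$
A pair $(y,w)$ attaining this minimum is a *minimizing pair* for $A$.

Note that $0\in\Sigma$. The function $\delta$ is the distance to the closed set $Z=\{B\mid\delta(B)=0\}$. Indeed, $\delta$ is 1-Lipschitz, and $A-y(A^Ty-w)^T\in Z$ whenever $|y|=1$ and $w\in\Sigma$.

**Theorem 2.3** (distance formula). *For every $A$, $\kappa(A)\le1/\delta(A)$, where $1/0=\infty$. Equality holds for almost every $A$.*

**Proof:** Suppose $\delta(A)>0$, so that $A$ has rank $m$. The function $p_c$ is convex and lower semicontinuous, hence continuous along segments in $AD$. It therefore suffices to bound its gradient almost everywhere in $\operatorname{int}AD$. By (2), we may consider $y=\nabla p_c(u)$ with $u\notin AD_{\rm sing}$. If $x$ is optimal for $u$, then
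$$\langle c,x'\rangle\ge p_c(Ax')\ge\langle c,x\rangle+\langle y,A(x'-x)\rangle\qquad\forall x'\in D.$$
Thus $A^Ty-c\in N(x)\subset\Sigma$, and $\delta(A)|y|\le|c|$. This proves the inequality.

Now choose $x_i\in D\setminus D_{\rm sing}$ and $w_i\in N(x_i)$, $i\in\mathbb N$, with $\{w_i\}$ dense in $\Sigma$. Almost every $A$ has rank $m$ and satisfies $\operatorname{rge}A^T\cap\operatorname{span}N(x_i)=\{0\}$ for all $i$. Then $Ax_i\in\operatorname{int}AD$, since a nonzero normal $y$ to $AD$ at $Ax_i$ would give $0\ne A^Ty\in N(x_i)$.

Given a unit vector $y$, put $c=A^Ty-w_i$. For $x'\in D$,
$$\langle c,x'\rangle\ge\langle y,Ax'\rangle-\langle w_i,x_i\rangle,$$
with equality at $x'=x_i$. So $y$ is a subgradient of $p_c$ at the interior point $Ax_i$. If $\kappa(A)<\infty$, it follows that $1\le\kappa(A)|A^Ty-w_i|$, and taking the infimum gives $1\le\kappa(A)\delta(A)$. If $\kappa(A)=\infty$, then $\delta(A)=0$ by the first part. □

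For polytopes, Theorem 2.3 is a generic form of the formula in [11]. In general, the unit vectors of $\Sigma$ make up the support of the $m$-th area measure of $D$ [17, Sections 2.2 and 4.5], a fact we shall not use.

The next lemma records standard consequences of Alexandrov's theorem.

**Lemma 2.4** (nearest points). *Let $C$ be a nonempty closed subset of a Euclidean space, and let*
$$\psi(v)=\tfrac12|v|^2-\tfrac12\operatorname{dist}(v,C)^2=\max_{w\in C}\{\langle v,w\rangle-\tfrac12|w|^2\}.$$
*For $K\in\mathbb N$, let $U_K(C)$ be the closed set of points $v$ for which some $w\in C$ satisfies*
$$|v-w'|^2\ge|v-w|^2+K^{-1}|w'-w|^2\qquad\forall w'\in C.\tag{3}$$

(a) *On $U_K(C)$, the nearest point $w=w(v)$ is unique and is a $K$-Lipschitz function of $v$.*

(b) *Almost every $v$ belongs to some $U_K(C)$ and admits a symmetric matrix $H(v)$ such that*
$$\psi(v+z)=\psi(v)+\langle w(v),z\rangle+\tfrac12\langle H(v)z,z\rangle+o(|z|^2),$$
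*and every nearest point to $v+z$ equals $w(v)+H(v)z+o(|z|)$.*

**Proof:** Adding (3) for two points $v,v'$ with nearest points $w,w'$ gives $|w-w'|^2\le K\langle v-v',w-w'\rangle$. This proves (a).

Nearest points are subgradients of the convex function $\psi$, so the two expansions in (b) follow from Alexandrov's theorem [15, Theorem 13.51]. Let $v$ be a point where they hold, with nearest point $w$. Since $\psi\le\frac12|\cdot|^2$, there is a $K$ such that $\psi(v+z)\le\psi(v)+\langle w,z\rangle+\frac K2|z|^2$ for all $z$. Bound the left side below by $\langle v+z,w'\rangle-\frac12|w'|^2$ and take $z=(w'-w)/K$. This gives (3). □

For an $m$-dimensional subspace $L\subset\mathbb R^n$, let
$$\sigma_L(A)=\min_{|y|=1}|\Pi_LA^Ty|$$
be the least singular value of the restriction $A|_L$.

**Lemma 2.5** (least singular values). *Let $A$ be Gaussian. Then $\mathbb P(\sigma_L<\varepsilon)\le\mu_m\varepsilon$, and the ratio of the two sides tends to $1$ as $\varepsilon\searrow0$. If $L\ne L'$, then $\mathbb P(\sigma_L<\varepsilon,\ \sigma_{L'}<\varepsilon)=o(\varepsilon)$.*

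**Proof:** In law, $A|_L=O_1\operatorname{diag}(s)O_2^T$ with independent factors. Here $O_1,O_2$ are Haar orthogonal matrices, and $s_1>\dots>s_m>0$ have density proportional to
$$\prod_ie^{-s_i^2/2}\prod_{i<j}(s_i^2-s_j^2).$$
Extended by zero, this density is nonincreasing in $s_m>0$. So the density of $s_m$ is nonincreasing, and by Edelman's formula [8] its limit at $0$ is $\mu_m$. This proves the first assertion.

Write $A=A(s_m,\omega)$, where $\omega=(O_1,O_2,s_1,\dots,s_{m-1},A|_{L^\perp})$. The law of $(s_m,\omega)$ is dominated by the product of Lebesgue measure and the finite measure $\rho$ obtained by setting $s_m=0$ in the density. Since $|A(s_m,\omega)-A(0,\omega)|=s_m$, the joint probability is at most
$$\varepsilon\,\rho\{\omega\mid\sigma_{L'}(A(0,\omega))<2\varepsilon\}.$$
It remains to see that $A(0,\omega)$ is injective on $L'$ for $\rho$-almost every $\omega$. Its kernel in $L$ is a uniformly distributed line, so it is almost everywhere injective on the proper subspace $L\cap L'$ of $L$. Complete a basis of $L\cap L'$ to a basis of $L'$. The added vectors have linearly independent projections on $L^\perp$, so their images have a joint density given $A(0,\omega)|_L$. Injectivity on $L'$ follows. □

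## 3. Reduction to faces

We begin by showing that $\Sigma$ extends from each of its points into every half-flat of dimension $m+1$ whose relative boundary passes through that point. This is akin to the paths of Larman and Rogers in the skeleton of a convex body [10]. Here it comes from following the multipliers of a parametric problem.

**Lemma 3.1** (half-flats). *Let $w\in\Sigma$, let $b_1,\dots,b_m,e$ be linearly independent, and let $r>0$. There is a vector $z\in\operatorname{span}\{b_1,\dots,b_m\}+\mathbb R_+e$ with $|z|=r$ and $w+z\in\Sigma$.*

**Proof:** Let $B$ have rows $b_i^T$. The conclusion passes to limits of $(w,B)$, because linear independence keeps the coefficients of $z$ bounded. We may therefore assume that $w\in N(x_0)$ with $x_0\notin D_{\rm sing}$, and that $\operatorname{rge}B^T\cap\operatorname{span}N(x_0)=\{0\}$. As in Theorem 2.3, $u_0=Bx_0$ lies in $\operatorname{int}BD$.

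For $u\in\operatorname{int}BD$ and $s\ge0$, let
$$Y(u,s)=\operatorname*{argmin}_y\ \{h(w+se+B^Ty)-\langle u,y\rangle\}.$$
The minimand is continuous, convex in $y$, and at least
$$\operatorname{dist}(u,\operatorname{bdry}BD)\,|y|-h(-w-se).$$
It is thus level-bounded in $y$ locally uniformly in $(u,s)$. Hence $Y$ is locally bounded and outer semicontinuous, with nonempty compact convex values; cf. [19, Theorem 2.10].

At $(u_0,0)$ the minimand is at least $\langle w,x_0\rangle$, with equality exactly when $w+B^Ty\in N(x_0)$. Thus $Y(u_0,0)=\{0\}$. By (2), we can choose $u\notin BD_{\rm sing}$ so close to $u_0$ that $|B^Ty|<r$ for all $y\in Y(u,0)$. The set
$$C=\{se+B^Ty\mid s\ge0,\ y\in Y(u,s)\}$$
is connected, by the properties of $Y$ just listed. It is unbounded because $e\notin\operatorname{rge}B^T$. So it contains a vector $z$ of length $r$.

The optimality condition defining $Y$ provides an $x\in\partial h(w+z)$ with $Bx=u$. Then $x\notin D_{\rm sing}$, and $w+z\in N(x)\subset\Sigma$. □

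A small part of a closed set, such as a corner, can contain the nearest points of a set of positive measure. The next proposition rules this out for $\Sigma$. The idea of combining a maximum principle with second derivatives of the distance function comes from geometric measure theory; compare the Lusin condition for normal bundles in [16].

**Proposition 3.2** (negligible normals). *Let $R\subset\Sigma$ be a closed cone such that almost every $(m+1)$-dimensional subspace meets $R$ only at $0$. Then, for almost every $A$, no minimizing pair $(y,w)$ has $w\in R$.*

**Proof:** Let $T$ be the closed cone of points $v\in\mathbb R^n$ that have a nearest point in $\Sigma$ belonging to $R$. Apply Lemma 2.4 to $\Sigma$, and write $U_K=U_K(\Sigma)$.

*Step 1: $T$ is a null set.* Let $W$ be a uniformly distributed $m$-dimensional subspace and $g$ an independent Gaussian vector. Then $W+\mathbb Rg$ is a uniformly distributed $(m+1)$-dimensional subspace, so $g+W$ almost surely misses $R$. By Fubini's theorem, there is a dense sequence of $m$-dimensional subspaces $W_j$ such that $\Pi_jR$ is null in $W_j^\perp$, where $\Pi_j=\Pi_{W_j^\perp}$.

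Extend $v\mapsto\Pi_jw(v)$ from $U_K$ to a Lipschitz map $\mathbb R^n\to W_j^\perp$. It sends $T\cap U_K$ into a null set. By the coarea formula, its derivative has rank less than $n-m$ almost everywhere on $T\cap U_K$. At almost every density point of $U_K$, that derivative is $\Pi_jH(v)$. Since the $W_j$ are dense,
$$\operatorname{rank}H(v)<n-m\quad\text{for almost every }v\in T.$$

However, this rank inequality cannot hold at any point $v$ as in Lemma 2.4(b). Suppose it did, and put $w=w(v)$. Then $\ker H(v)$ contains linearly independent vectors $b_1,\dots,b_m,e$ with $b_i\perp v-w$ and $\langle e,v-w\rangle\ge0$. Lemma 3.1 gives arbitrarily short nonzero $z\in\ker H(v)$ with $w+z\in\Sigma$ and $\langle z,v-w\rangle\ge0$. For these, $\operatorname{dist}(v+z,\Sigma)\le|v-w|$, so
$$\psi(v+z)\ge\psi(v)+\langle v,z\rangle+\tfrac12|z|^2\ge\psi(v)+\langle w,z\rangle+\tfrac12|z|^2.$$
This contradicts $H(v)z=0$. Hence $T$ is null.

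*Step 2: conditions on a minimizing pair.* Let $(y,w)$ be a minimizing pair for $A$ with $w\in R$. If $\delta(A)=0$, then $A$ is rank deficient or $\operatorname{rge}A^T$ meets $R\setminus\{0\}$. Such matrices form a null set, so assume $\delta=\delta(A)>0$. By Lemma 2.4 in the space of matrices, we may also assume that $A\in U_K(Z)$ for some $K$.

Put $v=A^Ty$ and $z=v-w$. The nearest point of $Z$ to $A$ is $A-yz^T$. Applying (3) to the competitors $A-y(v-w')^T\in Z$, $w'\in\Sigma$, shows that $v\in U_K$. Thus $v\in T\cap U_K$ and $w=w(v)$.

Since $\Sigma$ is a cone, $\langle w,z\rangle=0$. Stationarity in $y$ says that $Az$ is a multiple of $y$, and $\langle Az,y\rangle=\langle v,z\rangle=|z|^2$. Therefore
$$Az=\delta^2y,\qquad |z|^2=\delta^2|y|^2.\tag{4}$$

*Step 3: these conditions define a null set.* Multiplying $A$ on the left by an orthogonal matrix transforms $y$ by the same matrix and leaves $v$ and $w$ unchanged. Finitely many orthogonal images of the cap $\{y_1>1/\sqrt2\}$ cover the unit sphere. So it suffices to treat the $\sigma$-compact set of matrices with $\delta(A)>0$ that have a minimizing pair with $y_1>1/\sqrt2$ and $A^Ty\in T\cap U_K$.

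Divide $y,v,w,z$ by $y_1$. This preserves (4), the relation $w=w(v)$, and membership of $v$ in the cone $T\cap U_K$. Now $y=(1,\eta)$ with $|\eta|<1$. Let $a^T$ be the first row of $A$, and let $A'$ consist of the other rows. By (4),
$$\frac{\eta}{1+|\eta|^2}=\frac{A'z}{|z|^2}.$$
The left side is a diffeomorphism from the open unit ball onto the open ball of radius $1/2$. Denoting its inverse by $\Theta$, we obtain
$$a=v-A'^T\,\Theta\!\left(\frac{A'(v-w(v))}{|v-w(v)|^2}\right).$$
When $m=1$, this reads $a=v$. For fixed $A'$, the right side is a locally Lipschitz function of $v$ on a subset of the null set $T\cap U_K$. So $a$ is confined to a null set, and Fubini's theorem completes the proof. □

We shall take for $R$ the part of $\Sigma$ where $h$ fails to be locally polyhedral.

**Definition 3.3** (polyhedral normals). Let $\Omega$ be the open set of vectors $w\ne0$ near which $h$ is the maximum of finitely many linear functions. Let $\mathcal F$ be the family of $m$-dimensional faces of the form $\partial h(w)$ with $w\in\Omega$, and let $\mathcal L$ be the family of their direction spaces. Put
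$$N(F)=\bigcap_{x\in F}N(x),\qquad C_L=\bigcup\{N(F)\cup-N(F)\mid F\in\mathcal F\text{ parallel to }L\}\quad(L\in\mathcal L).$$
Then $C_L\subset L^\perp$, and we let $\gamma_L$ be the standard Gaussian measure of $C_L$ in $L^\perp$.

The families $\mathcal F$ and $\mathcal L$ are countable, since $\partial h$ takes locally finitely many values on $\Omega$. For $F\in\mathcal F$, the cone $N(F)$ is the normal cone at a relative interior point of $F$ and has dimension at most $n-m$. Hence $N(F)\subset\Sigma$.

**Lemma 3.4** (local structure). *Let $w\in\Omega$ and $G=\partial h(w)$. Then $G$ is a polytope whose $m$-faces belong to $\mathcal F$. Near $w$, the set $\Sigma$ coincides with the union of the normal cones $N_G(F)\subset\mathbb R^n$ of $G$ at its $m$-faces $F$.*

**Proof:** Discarding the linear functions that are inactive at $w$ shows that $G$ is a polytope and that $h$ equals the support function of $G$ on an open neighborhood $O\subset\Omega$ of $w$. For every face $F$ of $G$, the cone $N_G(F)$ contains $w$, has dimension $n-\dim F$, and agrees with $N(F)$ on $O$. Its relative interior meets $O$, and there $\partial h=F$. If $\dim F=m$, it follows that $F\in\mathcal F$ and $N_G(F)\cap O\subset\Sigma$.

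Conversely, let $w'\in O\cap N(x)$ with $x\notin D_{\rm sing}$. Then $G'=\partial h(w')$ is a face of $G$ containing $x$, so $N(x)\supset N_G(G')\cap O$. This forces $\dim G'\ge m$, and $w'\in N_G(F)$ for any $m$-face $F$ of $G'$. Taking closures in $O$ finishes the proof. □

Bodies with almost all sections polytopes, and the relation of sections to skeleta, were studied by Dalla and Larman [7] and by Burton [5]. The next lemma belongs to the polar side of that theory, and we prove the form we need. For polytopes, part (b) is the external angle formula for random projections [1], with parallel facets identified.

**Lemma 3.5** (polyhedral shadows). *Suppose that $MD$ is almost surely a polytope. Then*

(a) *almost surely $\operatorname{rge}M^T\setminus\{0\}\subset\Omega$;*

(b) *$\Phi_m(D)=\sum_{L\in\mathcal L}\gamma_L$.*

**Proof:** (a) Let $V=\{x\in D\mid\dim N(x)=n\}$. This set is countable, because these normal cones have disjoint nonempty interiors. We first show that
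$$\text{almost every vector of }\mathbb R^n\text{ lies in }\textstyle\bigcup_{x\in V}N(x).\tag{5}$$
Let $g_1,\dots,g_{m+1}$ be the rows of $M$. Almost surely $x=\nabla h(g_1)$ exists and $s\mapsto h(g_1+sg_2)$ is piecewise linear. Being differentiable at $0$, this function equals $\langle x,g_1+sg_2\rangle$ for small $|s|$. Hence $g_2\in\operatorname{span}N(x)$. As $g_2$ is independent of $g_1$, almost surely $x\in V$, which gives (5).

Next, put $W_j=\operatorname{span}\{g_1,\dots,g_j\}$. For a fixed convex cone $C$ containing $0$, almost surely
$$W_j\cap C=\{0\}\quad\text{or}\quad W_j+C=\mathbb R^n.\tag{6}$$
This follows by induction from $j=0$. The second alternative persists as $j$ grows. If the first holds for $j$ and fails for $j+1$, then one of $\pm g_{j+1}$ lies in $W_j+C$. Almost surely it lies in the interior, since the boundary of a convex set is null, and then $W_{j+1}+C=\mathbb R^n$.

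Put $W=W_{m+1}=\operatorname{rge}M^T$. Almost surely, $MD$ is a polytope, $M^T\nu$ lies in the union in (5) for all rational $\nu\ne0$, and (6) holds for $W$ and all cones $N(F)$ with $F\subset V$ finite and nonempty. Fix such an $M$.

Each vertex of $MD$ is exposed by a rational vector, so it is the image of a point of $V$. Thus $h=\max_{x\in F_0}\langle x,\cdot\rangle$ on $W$ for some finite $F_0\subset V$. Given $w\in W\setminus\{0\}$, let $F=\{x\in F_0\mid w\in N(x)\}$. The cones $N(x)$, $x\in F$, cover a neighborhood of $w$ in $W$.

By (6), $W+N(F)=\mathbb R^n$. Decomposing the coordinate vectors and their negatives, we can write every $z\in\mathbb R^n$ as $\zeta+c$ with $\zeta\in W$, $c\in N(F)$ and $|\zeta|\le\text{const}\,|z|$. For small $z$, there is an $x\in F$ with $w+\zeta\in N(x)$, and then $w+z\in N(x)$ too. So $h=\max_{x\in F}\langle x,\cdot\rangle$ on a neighborhood of $w$ in $\mathbb R^n$.

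(b) Almost surely, the subspaces $ML$, $L\in\mathcal L$, are distinct hyperplanes of $\mathbb R^{m+1}$. Let $\nu_L$ be a unit normal to $ML$, chosen as a measurable function of $M|_L$. Then $M^T\nu_L$ is a standard Gaussian vector in $L^\perp$.

If $M^T\nu_L\in C_L$, one of $\pm\nu_L$ exposes a face of $MD$ containing an $m$-dimensional set $MF$. So $MD$ has a facet parallel to $ML$.

Conversely, let $\nu$ be the unit normal of a facet of $MD$. By (a), $w=M^T\nu\in\Omega$. The facet is $M\partial h(w)$, so the polytope $\partial h(w)$ has an $m$-face $F$, and $F\in\mathcal F$ by Lemma 3.4. If $L$ is its direction space, then $\nu=\pm\nu_L$ and $w\in N(F)$.

Therefore $\varphi(MD)$ is the number of $L\in\mathcal L$ with $M^T\nu_L\in C_L$. Take expectations. □

For $L\in\mathcal L$, let $y_L$ be a unit vector attaining $\sigma_L(A)$. It is almost surely unique up to sign, and it depends only on $A|_L$. Call $L$ *active* for $A$ if
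$$\Pi_{L^\perp}A^Ty_L\in C_L.$$
Since $A|_L$ and $A|_{L^\perp}$ are independent,
$$\text{the event that $L$ is active has probability }\gamma_L\text{ and is independent of }A|_L.\tag{7}$$

**Theorem 3.6** (one face determines the constant). *Suppose that $MD$ is almost surely a polytope. Then, for almost every $A$,*
$$\kappa(A)=\max\{1/\sigma_L(A)\mid L\in\mathcal L\text{ is active for }A\}<\infty.$$

**Proof:** If $L$ is active, then $\Pi_{L^\perp}A^Ty\in\Sigma$ for one of $y=\pm y_L$. Hence $\delta(A)\le\sigma_L(A)$.

By Lemma 3.5(a), Proposition 3.2 applies to $R=\Sigma\setminus\Omega$. So for almost every $A$, all the $\sigma_L(A)$ are positive and there is a minimizing pair $(y,w)$ with $w\in\Omega$. Put $G=\partial h(w)$ and $z=A^Ty-w$. By Lemma 3.4, $\dim G\ge m$ and $w\in L^\perp$ for some $L\in\mathcal L$. Since $\sigma_L(A)>0$, we have $z\ne0$.

Let $F$ be an $m$-face of $G$ and let $\zeta\in N_G(F)$. Then $w+s\zeta\in\Sigma$ for small $s>0$, and minimality gives $\langle z,\zeta\rangle\le0$. If $\dim G>m$, every facet of $G$ contains an $m$-face, so this inequality holds on the normal cones of all facets of $G$. Those cones positively span $\mathbb R^n$, because $G$ is bounded. This would force $z=0$.

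Hence $\dim G=m$. Let $L$ be the direction space of $G$. Near $w$ we have $\Sigma=L^\perp$, and so $w=\Pi_{L^\perp}A^Ty$. For unit vectors $y'$ near $y$, the point $\Pi_{L^\perp}A^Ty'$ belongs to $\Sigma$, whence
$$|\Pi_LA^Ty'|\ge\delta(A)=|\Pi_LA^Ty|.$$
A local minimum of a quadratic form on the unit sphere is a global one. Thus $y=\pm y_L$, the subspace $L$ is active, and $\delta(A)=\sigma_L(A)$. Now apply Theorem 2.3. □

## 4. The tail of the Lipschitz constant

We first consider a single random objective. Let $g$ be a standard Gaussian vector in $\mathbb R^n$, independent of $A$, and let $M$ be $A$ with the row $g^T$ appended. Put
$$\lambda(M)=\max\{\operatorname{lip}p_g,\ \operatorname{lip}p_{-g}\}.$$

**Proposition 4.1** (one Gaussian objective). *One has*
$$\sup_{t>0}t\,\mathbb P(\lambda>t)=\lim_{t\to\infty}t\,\mathbb P(\lambda>t)=\sqrt{2/\pi}\;\mu_m\Phi_m(D).$$
*If $MD$ fails to be a polytope with positive probability, then $t\,\mathbb P(\kappa(A)>t)\to\infty$.*

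**Proof:** For a convex body $Q\subset\mathbb R^{m+1}$, let $\mathcal N(Q)$ be the set of outer unit normals at its smooth boundary points. The corresponding supporting half-spaces have intersection $Q$ [14, Theorem 18.8]. Hence $\mathcal N(Q)$ has $\varphi(Q)$ elements up to sign.

The graphs of $p_g$ and $-p_{-g}$ are the lower and upper boundaries of $MD$. Their Lipschitz constants are the suprema of the lengths of their gradients, so
$$\lambda(M)=\sup\{|y|/|\tau|\mid(y,\tau)\in\mathcal N(MD),\ \tau\ne0\}.$$

Let $O$ be an independent Haar orthogonal matrix of order $m+1$, with last row $\theta$. Then $OM$ has the law of $M$. Given $M$, the event $\lambda(OM)>t$ says that $\theta$ lies in one of the bands
$$\{\theta\mid 0<|\langle\nu,\theta\rangle|<(1+t^2)^{-1/2}\},\qquad\nu\in\mathcal N(MD).$$
Each band has probability $\beta(t)=\mathbb P(t|\xi|<|\xi'|)$, where $\xi\in\mathbb R$ and $\xi'\in\mathbb R^m$ are independent and standard Gaussian. Conditioning on $\xi'$ shows that $t\beta(t)$ is at most $b:=\sqrt{2/\pi}\,\mu_m$ and tends to $b$. Two bands with nonparallel normals overlap in a set of probability $O(t^{-2})$.

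The union bound, and Bonferroni's inequality for finite subfamilies of bands, now give
$$t\,\mathbb P(\lambda(OM)>t\mid M)\le b\,\varphi(MD),\qquad \lim_{t\to\infty}t\,\mathbb P(\lambda(OM)>t\mid M)=b\,\varphi(MD).$$
The first assertion follows by integration and Fatou's lemma.

Finally, $\kappa(A)\ge\lambda(M)/|g|\ge\lambda(M)/|M|$, and $|OM|=|M|$. The same conditional limit and Fatou's lemma yield
$$\liminf_{t\to\infty}t\,\mathbb P(\kappa(A)>t)\ge b\,\mathbb E\big[\varphi(MD)/|M|\big].$$
The right side is infinite if $\varphi(MD)=\infty$ with positive probability. □

**Theorem 4.2** (weak-type identity). *Let $D\subset\mathbb R^n$ be compact and convex, let $1\le m<\dim D$, and let $A$ be a Gaussian $m\times n$ matrix. Then, as an identity in $(0,\infty]$,*
$$\sup_{t>0}t\,\mathbb P(\kappa(A)>t)=\lim_{t\to\infty}t\,\mathbb P(\kappa(A)>t)=\mu_m\Phi_m(D).$$

**Proof:** If $MD$ fails to be a polytope with positive probability, all three terms are infinite by Proposition 4.1. Suppose then that it is almost surely a polytope. Let $E_L(t)$ be the event that $L$ is active and $\sigma_L(A)<1/t$. By Theorem 3.6, the event $\{\kappa(A)>t\}$ is, up to a null set, the union of the $E_L(t)$ over $L\in\mathcal L$.

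By (7), Lemma 2.5 and Lemma 3.5(b),
$$\mathbb P(\kappa(A)>t)\le\sum_{L\in\mathcal L}\gamma_L\,\mathbb P(\sigma_L<1/t)\le\frac{\mu_m\Phi_m(D)}t.$$
For a finite family $\mathcal L_0\subset\mathcal L$, Bonferroni's inequality and Lemma 2.5 give
$$\mathbb P(\kappa(A)>t)\ge\sum_{L\in\mathcal L_0}\mathbb P(E_L(t))-\sum_{\substack{L,L'\in\mathcal L_0\\L\ne L'}}\mathbb P(E_L(t)\cap E_{L'}(t))=\frac{\mu_m}t\sum_{L\in\mathcal L_0}\gamma_L+o(1/t).$$
Letting $\mathcal L_0$ increase to $\mathcal L$ shows that $\liminf_{t\to\infty}t\,\mathbb P(\kappa(A)>t)\ge\mu_m\Phi_m(D)$. □

**Corollary 4.3** (integrability). *In the setting of Theorem 4.2, put $a=\mu_m\Phi_m(D)$.*

(a) *$\mathbb E\,\kappa(A)=\infty$.*

(b) *The weak $L^1$ norm of $\kappa$ is $\sqrt{\pi/2}$ times that of $\lambda$.*

(c) *If $a<\infty$, then $\mathbb E\,\kappa(A)^q\le a^q/(1-q)$ for $0<q<1$.*

(d) *Suppose $a<\infty$, and let $\Delta=\operatorname{diam}D$ and $0<r\le\Delta/a$. If $f_0$ is 1-Lipschitz, and $u,u'\in AD$ depend measurably on $A$ with $|u-u'|\le r$, then*
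$$\mathbb E\,|p(u)-p(u')|\le ar\Big(1+\ln\frac{\Delta}{ar}\Big).$$

**Proof:** Part (a) holds because the limit in Theorem 4.2 is positive. Part (b) follows by comparison with Proposition 4.1. For (c) and (d), integrate the bound $\mathbb P(\kappa>t)\le\min\{1,a/t\}$, using $|p(u)-p(u')|\le\min\{r\kappa(A),\Delta\}$ in (d). □

## 5. Examples

With a Gaussian constraint matrix, the pointwise Lipschitz estimate for $p$ cannot simply be integrated, by Corollary 4.3(a). Part (d) is the substitute, and its usefulness depends on the size of $\Phi_m(D)$.

For a polytope, dropping the word "active" from Theorem 3.6 gives $\kappa\le\max_{L\in\mathcal L}1/\sigma_L$ almost surely. This is the analogue of the classical bound on a Hoffman constant by a maximum over all bases, cf. [11, Section 2.1]. By Lemma 2.5, this upper bound has weak norm $\mu_m|\mathcal L|$. It can be exact or far too large.

**Example 5.1** (boxes and simplices). For $D=[0,1]^n$, one has $\Phi_m(D)=|\mathcal L|=\binom nm$. For the probability simplex $D=\{x\in\mathbb R^n_+\mid\sum_ix_i=1\}$, one has $|\mathcal L|=\binom n{m+1}$, whereas for fixed $m$ and $n\to\infty$,
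$$\sup_{t>0}t\,\mathbb P(\kappa(A)>t)\sim\mu_m\frac{2^{m+1}}{\sqrt{m+1}}\,(\pi\ln n)^{m/2}.$$
So for a problem with $m$ Gaussian moment constraints on $n$ scenarios, the weak norm grows only polylogarithmically in $n$.

**Detail.** For the box, $\mathcal L$ consists of the $m$-dimensional coordinate subspaces, and $C_L=L^\perp$. For the simplex, $MD$ is the convex hull of $n$ independent Gaussian points in $\mathbb R^{m+1}$. Almost surely it has no parallel facets, and its mean number of facets is asymptotic to $2^{m+1}(m+1)^{-1/2}(\pi\ln n)^{m/2}$ by Raynaud's theorem [12]. □

If $m=\dim D-1$, the shadow is affinely equivalent to $D$, and the weak norm is finite exactly for polytopes. With fewer constraints this characterization fails.

**Example 5.2** (an arbitrary face). Let $n\ge3$, and let $K\subset\mathbb R^{n-1}$ be any convex body, for instance a ball. There is a convex body $D\subset\mathbb R^n$ that has $K\times\{0\}$ as a face and satisfies $\Phi_m(D)<\infty$ for all $1\le m\le n-2$.

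**Detail.** Let $\mathbb B$ be the unit ball of $\mathbb R^{n-1}$ and $\varepsilon_k=4^{-k}$. Choose polytopes $P_k$ with
$$K+\varepsilon_k\mathbb B\subset P_k\subset K+2\varepsilon_k\mathbb B,$$
and let $n_k$ be the total number of vertices of $P_1,\dots,P_k$. For a strictly decreasing sequence $t_k\to0$, to be specified, put
$$D=\operatorname{cl}\operatorname{conv}\bigcup_kP_k\times\{-t_k\}.$$
The last coordinate vector $e_n$ exposes $K\times\{0\}$, and $h(w',s)=\sup_k\{h_{P_k}(w')-t_ks\}$. For $j>k$, the $k$-th term of this supremum minus the $j$-th is at least $\frac12\varepsilon_k|w'|-t_k|s|$.

Let $\alpha$ be the least value of $|w'|$ over the unit vectors $(w',s)\in\operatorname{rge}M^T$. If $\alpha\ge2t_k/\varepsilon_k$, then $MD$ is the image of the convex hull of the first $k$ layers, so $\varphi(MD)\le n_k^n$.

Since $m+1<n$, almost surely $e_n\notin\operatorname{rge}M^T$, that is, $\alpha>0$. We can therefore choose the $t_k$ so that
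$$\mathbb P(\alpha<2t_k/\varepsilon_k)\le2^{-k}n_{k+1}^{-n}$$
for every $m\le n-2$. Splitting according to the first $k$ with $\alpha\ge2t_k/\varepsilon_k$ gives $\Phi_m(D)\le n_1^n+\sum_{k\ge1}2^{-k}$. □

Among semialgebraic sets, the converse part of the Walkup–Wets theorem survives in a stronger form: it is enough to test almost all matrices of one fixed size.

**Proposition 5.3** (semialgebraic sets). *Let $D$ be compact, convex and semialgebraic, and let $1\le m<\dim D$. Then $\kappa(A)<\infty$ for almost every $m\times n$ matrix $A$ if and only if $D$ is a polytope.*

**Proof:** Sufficiency is contained in [18]. For necessity, assume again that $D$ has nonempty interior. The set $\Sigma$ is semialgebraic, and $\delta>0$ almost everywhere by Theorem 2.3.

Suppose $\dim\Sigma>n-m$. Then $\Sigma$ contains a $C^1$ manifold of codimension at most $m-1$. Choose $A$ whose first row is a point $w$ of this manifold and whose other rows, together with the tangent space at $w$, span $\mathbb R^n$. The map $y\mapsto A^Ty$ meets the manifold transversally at $y=e_1$. Such an intersection persists under small changes of $A$, so $\delta$ vanishes on an open set. This contradiction shows that $\dim\Sigma\le n-m$.

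The map $(M,\nu)\mapsto M^T\nu$ is a submersion where $\nu\ne0$. Apply the parametric transversality theorem to a finite stratification of $\Sigma$. For almost every $M$, the semialgebraic cone $\{\nu\mid M^T\nu\in\Sigma\}$ then has dimension at most one, so it is a finite union of rays.

This cone contains $\mathcal N(MD)$. Indeed, by (2), a smooth boundary point of $MD$ with unit normal $\nu$ is a limit of boundary points $Mx_j$ with $x_j\notin D_{\rm sing}$. Unit normals $\nu_j$ at these points converge to $\nu$, and $M^T\nu_j\in N(x_j)\subset\Sigma$.

Thus $MD$ is almost surely a polytope. By (5), $D$ is the closed convex hull of $V$. The set $V$ is countable and semialgebraic, hence finite. □

Compactness of $D$ makes the condition $\ker A\cap D^\infty=\{0\}$ of [19, Proposition 4.4] automatic. It is also used in Theorem 3.6, where the facet normals of a face must positively span. We do not claim (1) for unbounded sets or for non-Gaussian matrices.
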